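# A Sharp Minimum-Degree Bound for Strong Target Control of Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the number of leaders needed for strong target control of a directed network. Let $\delta$ be the minimum out-degree of the subgraph induced by the targets, and let $k$ be the number of nodes that are neither leaders nor targets. We prove that if $m\le\delta$ leaders control the targets for all distance-information preserving state matrices, then $k\ge\binom{\delta-m+1}{2}$. We construct networks that attain this bound for all $1\le m\le\delta$ and every number $p>\delta$ of targets. Thus $k$ such nodes can lower the number of leaders from $\delta$ by about $\sqrt{2k}$, down to a single leader, and by no more. In contrast, the distance-based sufficient condition of van Waarde, Camlibel and Trentelman never holds with fewer than $\delta$ leaders.

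## I. Introduction

In a network of dynamical agents, the interconnection graph is often known while the interconnection strengths are not. External inputs act on some of the agents, called leaders. One would like to use few leaders and still have a guarantee that holds for all admissible strengths.

Lin [3] began the study of controllability in terms of zero patterns, and Mayeda and Yamada [4] introduced its strong version. For networks with arbitrary diagonal entries, Monshizadeh, Zhang and Camlibel [6] showed that strong structural controllability holds exactly when the leaders form a zero forcing set. Such a set is at least as large as the minimum out-degree, so dense networks need many leaders.

This obstacle is one motivation for target control [2], [5], where only prescribed nodes have to be steered. Van Waarde, Camlibel and Trentelman [9] studied strong target control for distance-information preserving matrices. They gave a sufficient condition based on distances, and showed by a four-node example that it is not necessary. They also gave a necessary condition: the leaders and the non-target nodes together must form a zero forcing set. Related rank bounds use sequences of distance vectors [10], or combine these with zero forcing [11].

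We ask how far target control can overcome the degree obstacle. Let $\delta$ be the minimum out-degree of the target subgraph, and call a node *auxiliary* if it is neither a leader nor a target. With $k$ auxiliary nodes, the necessary condition of [9] leaves room for as few as $\delta-k$ leaders. We will see that its sufficient condition always requires at least $\delta$. For $\delta\ge1$, we show that the smallest number of leaders over all such networks is exactly

$$\max\left\{1,\ \delta-\left\lfloor\frac{\sqrt{8k+1}-1}{2}\right\rfloor\right\}.\tag{1}$$

The paper makes three contributions. The first is a construction in which an attached path replaces leaders. In particular, all $q$ nodes of any directed graph with at least one arc can be controlled by one leader after $\binom{q-1}{2}$ auxiliary nodes are attached. The second is a matching lower bound, which holds however the leaders and auxiliary nodes are placed and connected. The third is a proof that the distance-based tests of [9]–[11] certify no network with fewer than $\delta$ leaders.

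Section II fixes notation, and Section III formulates the problems. The results are proved in Section IV, and Section V concludes.

## II. Preliminaries

All graphs $G=(V,E)$ are directed, simple and loopless, and $n=|V|$. The set of out-neighbours of $v$ is $N(v)$, and $N[v]=N(v)\cup\{v\}$. The length of a shortest path from $u$ to $v$ is $d(u,v)$, which is infinite if there is no path. We write $d(S,v)=\min_{u\in S}d(u,v)$. A graph is *complete* if it has arcs in both directions between any two nodes.

### A. Qualitative class and distance-information preserving matrices

The qualitative class of $G$ is

$$\mathcal Q(G)=\{X\in\mathbb R^{n\times n}\mid \text{for } v\ne w,\ X_{wv}\neq0\iff (v,w)\in E\}.$$

**Definition 1** ([9]). A matrix $X\in\mathcal Q(G)$ is *distance-information preserving* if $(X^{d(u,v)})_{vu}\ne0$ whenever $0<d(u,v)<\infty$. These matrices form the class $\mathcal Q_d(G)$.

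A *weighted Laplacian* of $G$ is a matrix $L\in\mathcal Q(G)$ with zero row sums and nonpositive off-diagonal entries.

### B. Zero forcing sets

Color the nodes of a set $Z$ black and the others white. A black node with exactly one white out-neighbour may *force* that neighbour, which then turns black. The set of black nodes when no further force is possible is the *derived set* $D(Z)$. If $D(Z)=V$, then $Z$ is a *zero forcing set*.

### C. Systems defined on graphs

Let $V_L\subseteq V$ be a leader set and $V_T\subseteq V$ a nonempty target set. These sets may intersect. Consider

$$\dot x=Xx+Uu,\qquad y=Hx,\tag{2}$$

where the columns of $U$ and the rows of $H$ are the unit vectors indexed by $V_L$ and $V_T$, respectively. The network $(G;V_L;V_T)$ is *targeted controllable with respect to* a class of matrices if (2) is output controllable for each $X$ in the class. This means that $(HU\ \ HXU\ \cdots\ HX^{n-1}U)$ has full row rank.

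For $i\ge1$, let $V_i$ be the set of targets $t$ with $d(D(V_L),t)=i$. Let $G_i$ be the bipartite graph on $D(V_L)\cup V_i$ with an arc from $b\in D(V_L)$ to $t\in V_i$ exactly when $d(b,t)=i$. We quote the following for comparison only.

**Theorem 1** ([9, Theorems 4 and 11]).

1. *If all targets are reachable from $V_L$ and $D(V_L)$ is a zero forcing set in each $G_i$, then $(G;V_L;V_T)$ is targeted controllable with respect to $\mathcal Q_d(G)$.*
2. *If $(G;V_L;V_T)$ is targeted controllable with respect to $\mathcal Q_d(G)$, then $V_L\cup(V\setminus V_T)$ is a zero forcing set in $G$.*

Our proofs use the following form of the rank test.

**Lemma 2.** *Let $X\in\mathcal Q(G)$. System (2) fails to be output controllable if and only if there are a nonzero $z\in\mathbb R^n$ supported on $V_T$ and strictly proper real rational functions $g_v(s)$, with $g_v=0$ for $v\in V_L$, such that*

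$$(s-X_{vv})g_v=z_v+\sum_{w\in N(v)}X_{wv}g_w\qquad\text{for all }v\in V.\tag{3}$$

**Proof.** The unique solution of (3) is the row vector $g=z^T(sI-X)^{-1}=\sum_{j\ge0}z^TX^js^{-j-1}$. It vanishes on $V_L$ exactly when $z^TX^jU=0$ for all $j$. The vectors $z^T$ supported on $V_T$ are those of the form $\eta^TH$, so the claim follows from the Cayley–Hamilton theorem. ∎

## III. Problem statement

The set of auxiliary nodes is $V_A=V\setminus(V_L\cup V_T)$. With a network we associate the parameters

$$m=|V_L|,\qquad p=|V_T|,\qquad k=|V_A|,\qquad \delta=\min_{t\in V_T}|N(t)\cap V_T|.$$

Note that $\delta<p$. The necessary condition in Theorem 1 treats every auxiliary node as if it were a leader. The first problem asks what these nodes are actually worth.

**Problem 1.** Given integers $1\le m\le\delta<p$, find all $k$ for which some network with parameters $m,p,k,\delta$ is targeted controllable with respect to $\mathcal Q_d(G)$.

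The second problem concerns the reach of the sufficient condition.

**Problem 2.** Decide whether the distance-based tests of [9]–[11] can certify a network with $m<\delta$.

## IV. Main results

Section IV-A constructs targeted controllable networks with few leaders. Section IV-B gives a way to produce distance-information preserving matrices, which is used for the lower bound in Section IV-C. Section IV-D solves Problems 1 and 2.

### A. Construction of targeted controllable networks

Let $G'=(V',E')$ be a graph on $q$ nodes with a zero forcing set $Z\ne V'$, and let $1\le m\le|Z|$. Since $Z$ can perform a force, there is an arc $(\ell,t_0)$ with $\ell\in Z$ and $t_0\notin Z$. Choose any $V_L\subseteq Z$ of size $m$ that contains $\ell$. Put $h=q-|Z|-1$ and $\rho=q-m-1$, and label the other nodes so that

$$V'\setminus Z=\{t_0,t_1,\dots,t_h\},\qquad Z\setminus V_L=\{t_{h+1},\dots,t_\rho\}.$$

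Form $G$ by attaching to $G'$ a directed path that starts at $t_0$ and continues through new nodes. The new nodes form consecutive blocks $A_{h+1},\dots,A_\rho$, where $|A_j|=j$. For each of these blocks, add an arc from the last node of $A_j$ to $t_j$. The number of new nodes is

$$\sum_{j=h+1}^{\rho}j=\binom{q-m}{2}-\binom{q-|Z|}{2}.\tag{4}$$

**Theorem 3.** *The network $(G;V_L;V')$ constructed above is targeted controllable with respect to $\mathcal Q(G)$.*

For any arc $(\ell,t_0)$ of $G'$, the set $Z=V'\setminus\{t_0\}$ is a zero forcing set. Hence one leader and $\binom{q-1}{2}$ auxiliary nodes suffice for every graph with an arc. Reducing the number of inputs of a known system by a designed compensator is classical [8]. In Theorem 3, however, the weights on the attached path are as uncertain as those in $G'$. We give an example and a lemma before the proof.

**Example 1.** Let $G'$ be the complete graph on $\{1,2,3,4\}$, and let $V_L=\{1\}$. Attach the path $2\to5\to6\to7$ and the arcs $(5,3)$ and $(7,4)$. Here $t_0=2$, $t_1=3$, $t_2=4$, $A_1=\{5\}$ and $A_2=\{6,7\}$. The leader cannot force any node, and the other three targets all lie at distance one from it. Nevertheless, all four targets are controlled for every $X\in\mathcal Q(G)$.

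**Lemma 4.** *Let $X\in\mathcal Q(G)$, and let $g$ satisfy (3). Let $W$ be a real vector space of strictly proper rational functions with $sW\subseteq W+\mathbb R$. If $g_v\in W$ for all $v$ in a set $S$, then $g_v\in W$ for all $v\in D(S)$.*

**Proof.** Suppose that $v$ forces $w$ and that the claim holds for all black nodes. Equation (3) at $v$ gives $X_{wv}g_w\in W+\mathbb R$. Since $X_{wv}\ne0$ and $g_w$ is strictly proper, $g_w\in W$. ∎

**Proof of Theorem 3.** Let $X\in\mathcal Q(G)$. Suppose that (3) holds, with $z$ supported on $V'$ and $g$ vanishing on $V_L$. By Lemma 2 it suffices to prove $g=0$, since then $z=0$. Define

$$W=\operatorname{span}_{\mathbb R}\{g_{t_1},\dots,g_{t_\rho}\}.$$

We first show that $W$ contains every $g_v$. All out-neighbours of $\ell$ lie in $V'$, and $t_0$ is one of them. Equation (3) at $\ell$ therefore gives $g_{t_0}\in W+\mathbb R$, and so $g_{t_0}\in W$. Thus $g_v\in W$ for all $v\in V'$.

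For $j\ge1$, all out-neighbours of $t_j$ also lie in $V'$. Equation (3) at these nodes shows that $sW\subseteq W+\mathbb R$. Starting from $V'$, the nodes of the attached path are forced one after another. Lemma 4 now gives

$$g_v\in W\qquad\text{for all }v\in V.\tag{5}$$

Next, suppose that $g_{t_j}\neq0$ for some $j>h$, and take the largest such $j$. Then $\dim W\le j$. Apply (3) backwards from the end of the path, recalling that $z$ vanishes on the blocks. We find that $g$ vanishes on all blocks after $A_j$. On the $j$ nodes of $A_j$, taken from last to first, its values are

$$g_{t_j}/\chi_1,\ \dots,\ g_{t_j}/\chi_j,$$

where $\chi_i$ is a polynomial of degree exactly $i$. Together with $g_{t_j}$, these are $j+1$ nonzero functions with different orders at infinity. They are linearly independent, and they lie in $W$ by (5). This contradicts $\dim W\le j$.

Hence $g_{t_j}=0$ for all $j>h$, so $g$ vanishes on $Z$. The same backward calculation shows that $g$ vanishes on all blocks. Since $Z$ is a zero forcing set in $G'$, its union with the blocks is a zero forcing set in $G$. Lemma 4, applied to the zero space, gives $g=0$. ∎

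### B. Perturbations into $\mathcal Q_d(G)$

The lower bound requires a matrix in $\mathcal Q_d(G)$ for which target control fails. In [9, Lemma 9 and Theorem 10], membership in $\mathcal Q_d(G)$ is obtained by scaling all columns. We will be able to vary only the target columns, so we adapt that argument.

**Lemma 5.** *Let $X^0$ and $K$ be real $n\times n$ matrices whose $(w,v)$ entries vanish unless $w\in N[v]$. Assume the following.*

1. *For $v\notin V_T$, column $v$ of $K$ is zero, and $X^0_{wv}>0$ for all $w\in N(v)$.*
2. *For $t\in V_T$ and $w\in N(t)$, the entry $K_{wt}$ is nonzero, and it is positive if $w\notin V_T$.*

*Then $X(\tau)=X^0+K\operatorname{diag}(\tau)$ belongs to $\mathcal Q_d(G)$ for some $\tau\in\mathbb R^n$.*

**Proof.** Let $0<\nu=d(u,v)<\infty$. The entry $(X(\tau)^\nu)_{vu}$ is the sum, over all shortest paths from $u$ to $v$, of the products of their arc weights. We show that it is a nonzero polynomial in $\tau$.

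With each shortest path, associate the set of its targets other than $v$. Let $I$ be such a set of maximum cardinality. Only paths associated with exactly $I$ contribute to the coefficient of $\prod_{t\in I}\tau_t$. In this coefficient, arcs leaving targets carry their weights from $K$, and the other arcs carry their weights from $X^0$.

On each of these paths, a node $t\in I$ occurs at position $d(u,t)$. The paths therefore arise by independently choosing, between consecutive members of $\{u\}\cup I\cup\{v\}$, a shortest path with no target in its interior. So the coefficient is a product of nonempty sums, one for each consecutive pair. For a pair at distance one, the sum is a single nonzero weight. For any other pair, every arc involved has a non-target endpoint, so all terms are positive. The coefficient is therefore nonzero.

Choose $\tau$ at which none of these finitely many polynomials vanishes. The pairs at distance one show that $X(\tau)\in\mathcal Q(G)$, and hence $X(\tau)\in\mathcal Q_d(G)$. ∎

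### C. Lower bound on the number of auxiliary nodes

The following theorem is the main result of the paper.

**Theorem 6.** *If $(G;V_L;V_T)$ is targeted controllable with respect to $\mathcal Q_d(G)$ and $m\le\delta$, then*

$$k\ge\binom{\delta-m+1}{2}.\tag{6}$$

For $k=0$, this recovers the minimum-degree bound for zero forcing. In general it does not follow from the necessary condition in Theorem 1, as the next example shows.

**Example 2.** Take a complete graph on $\delta+1$ targets, and make $m$ of them leaders, where $1\le m\le\delta-2$. Join each of $\delta-m$ other targets to its own auxiliary node by arcs in both directions. All nodes are reachable from the leaders, and $V_L\cup(V\setminus V_T)$ is a zero forcing set. However, $k=\delta-m$ violates (6). By Theorem 6, no relocation of the leaders among the targets and no rewiring of the auxiliary nodes achieves targeted controllability with respect to $\mathcal Q_d(G)$.

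To prove Theorem 6, we look for a solution of (3) of the form $g_v=f_v/s^r$, with polynomials $f_v$ of degree less than $r$. At a non-target node $v$, the equation reads

$$(s-X_{vv})f_v=\sum_{w\in N(v)}X_{wv}f_w.\tag{7}$$

Put $c(v,w)=1$ if $w=v$, and $c(v,w)=0$ otherwise. The term of (7) that contains $f_w$ then has degree $\deg f_w+c(v,w)$.

We need two lemmas. The first assigns degrees so that the highest degree occurs twice in every nontrivial equation, while many targets remain free. The second realizes these degrees by real polynomials. The use of weighted matchings to track degrees is standard in structured systems theory; see [7].

**Lemma 7.** *Let $\rho\ge1$ be an integer with $k<\binom{\rho+1}{2}$. There exist $r\in\{1,\dots,\rho\}$, sets $F\subseteq R\subseteq V\setminus V_L$, integers $n_u\in\{0,\dots,r-1\}$ for $u\in R$, an injective map $\mu:R\setminus F\to V\setminus V_T$ and a map $\pi:R\setminus F\to R$ with the following properties.*

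1. *$F\subseteq V_T$, $|V_T\setminus F|\le m+\rho-r$, and $n_u=r-1$ for $u\in F$.*
2. *If $v\in V\setminus V_T$ is not in the image of $\mu$, then $N[v]\cap R=\varnothing$.*
3. *If $v=\mu(u)$, then $u$ and $\pi(u)$ are distinct elements of $N[v]\cap R$, and both maximize $n_w+c(v,w)$ over $w\in N[v]\cap R$.*
4. *Iterating $\pi$ leads from every node of $R\setminus F$ to $F$.*

**Proof.** For $C\subseteq V_A$, define an undirected bipartite graph $B(C)$. One side is a copy of $V\setminus V_T$, whose elements we call *equations*. The other side is a copy of $V\setminus(V_L\cup C)$, whose elements we call *unknowns*. If $w\in N[v]$, then equation $v$ is joined to unknown $w$ by an edge of weight $c(v,w)$.

Call a matching *optimal* if it has maximum cardinality and, subject to this, maximum weight. Denote this weight by $\omega(C)$. An edge of weight one joins the two copies of an auxiliary node, so $0\le\omega(C)\le k$.

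*Step 1: choice of $r$.* Start with $C=\varnothing$ and $r=\rho$. If some $a\in V_A\setminus C$ satisfies $\omega(C\cup\{a\})\le\omega(C)-r$, add $a$ to $C$, decrease $r$ by one, and repeat. Reaching $r=0$ would lower $\omega$ by at least $\rho+\dots+1>k$, which is impossible. The process therefore stops with $r\ge1$, $|C|=\rho-r$ and

$$\omega(C)-\omega(C\cup\{a\})\le r-1\qquad\text{for all }a\in V_A\setminus C.\tag{8}$$

*Step 2: choice of $F$.* Fix an optimal matching $M$ of $B(C)$, and let $F$ be the set of unmatched unknowns. For a matched unknown $u$, let $\mu(u)$ be its equation.

If an auxiliary node $a$ belonged to $F$, we could match equation $a$ to unknown $a$, dropping its previous edge if it has one. This would increase the cardinality of $M$, or keep the cardinality and increase the weight. Hence $F\subseteq V_T$. Counting unknowns and equations gives

$$|F|\ge(n-m-|C|)-(n-p)=p-m-\rho+r.$$

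*Step 3: choice of $R$.* Define a directed graph $\Gamma$ on the unknowns. For every matched unknown $u$, with $v=\mu(u)$, and every other unknown $w\in N[v]$, include an arc $(w,u)$ of length $c(v,u)-c(v,w)$.

Consider a cycle of $\Gamma$, or a path of $\Gamma$ that starts in $F$. For each of its arcs $(w,u)$, rematch equation $\mu(u)$ to $w$. The result is a matching of the same cardinality, whose weight is $\omega(C)$ minus the length of the cycle or path. All such cycles and paths thus have nonnegative length. In the case of a path, its last node is unmatched afterwards.

Let $R\supseteq F$ be the set of nodes reachable from $F$ in $\Gamma$. For $u\in R$, let $\lambda(u)\ge0$ be the least length of a path from $F$ to $u$. Then $\lambda=0$ on $F$. Since there are no negative cycles, every arc $(w,u)$ within $R$ satisfies

$$\lambda(u)\le\lambda(w)+c(\mu(u),u)-c(\mu(u),w),\tag{9}$$

and there is a shortest-path forest rooted at $F$. Let $\pi$ be its parent map. Equality holds in (9) for $w=\pi(u)$.

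*Step 4: $\lambda\le r-1$ on $R$.* First let $a\in R$ be auxiliary, and let $M'$ be an optimal matching of $B(C\cup\{a\})$. Rematching $M$ along a path from $F$ to $a$ leaves unknown $a$ unmatched, so $|M'|=|M|$.

The component of unknown $a$ in the symmetric difference of $M$ and $M'$ is an alternating path that starts with an edge of $M$. It cannot end with an edge of $M$, since it would then augment $M'$ in $B(C)$. It therefore ends at an unknown in $F$. Read backwards, it gives a path of $\Gamma$ from $F$ to $a$, of length at least $\lambda(a)$.

Exchanging the edges of $M'$ for those of $M$ along this path gives a maximum-cardinality matching of $B(C)$, of weight at least $\omega(C\cup\{a\})+\lambda(a)$. By (8), $\lambda(a)\le r-1$.

Along the forest, $\lambda$ starts at zero and increases only on arcs of positive length. Such an arc ends at a node $u$ with $\mu(u)=u$, which is auxiliary. Hence $\lambda\le r-1$ on all of $R$.

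*Step 5: verification.* Put $n_u=r-1-\lambda(u)$, and restrict $\mu$ to $R\setminus F$. Properties 1 and 4 have been established, and property 3 restates (9) and its equality case.

For property 2, let an equation $v$ be adjacent to some $w\in R$. If $v$ were unmatched, we could rematch along a path from $F$ to $w$ and then add the edge between $v$ and $w$. This contradicts the maximality of $M$. So $v$ is matched to an unknown $u$. Either $u=w$ or $(w,u)$ is an arc of $\Gamma$, and in both cases $u\in R\setminus F$. ∎

**Lemma 8.** *Let $r$ and $F$ be as in Lemma 7. There exist real polynomials $f_v$, $v\in V$, of degree less than $r$, and real numbers $X_{wv}$ for $v\notin V_T$ and $w\in N[v]$, with the following properties.*

1. *$f_v=0$ for all $v\in V_L$.*
2. *For every $v\notin V_T$, equation (7) holds and $X_{wv}>0$ for all $w\in N(v)$.*
3. *The polynomials $f_t$, $t\in F$, have degree exactly $r-1$, and any $r$ of them are linearly independent.*

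**Proof.** Set $f_v=0$ for $v\notin R$, which gives property 1. If $v\notin V_T$ is outside the image of $\mu$, then all polynomials in (7) are zero. For such $v$, take $X_{wv}=1$ for all $w\in N[v]$.

Call a nonzero real polynomial *simple* if all its roots are real and distinct. This includes nonzero constants. The simple polynomials of degree $r-1$ form a nonempty open subset of the $r$-dimensional space of polynomials of degree less than $r$. Choose the $f_t$, $t\in F$, successively from this set, avoiding every subspace spanned by at most $r-1$ earlier choices. This gives property 3, and these polynomials stay fixed.

For $v$ in the image of $\mu$, let $x_v$ be a real number to be chosen. Write $\theta_{v,v}=(s-x_v)f_v$, and $\theta_{v,w}=-f_w$ for $w\in N(v)$. For each $u\in R\setminus F$, with $v=\mu(u)$, consider the equation

$$\theta_{v,u}+\theta_{v,\pi(u)}+\varepsilon\sum_{w\in N[v]\setminus\{u,\pi(u)\}}\theta_{v,w}=0.\tag{10}$$

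We first solve these equations for $\varepsilon=0$, treating parents before children. Suppose that $f_{\pi(u)}$ is simple of degree $n_{\pi(u)}$. By property 3 of Lemma 7, there are three cases.

- If $u=v$, then $n_{\pi(u)}=n_u+1\ge1$. Let $x_v$ be a root of $f_{\pi(u)}$, and put $f_u=f_{\pi(u)}/(s-x_v)$.
- If $\pi(u)=v$, then $n_u=n_v+1$. Let $x_v$ be a real number that is not a root of $f_v$, and put $f_u=(s-x_v)f_v$.
- Otherwise $n_u=n_{\pi(u)}$. Put $x_v=0$ and $f_u=-f_{\pi(u)}$.

In each case $f_u$ is simple of degree $n_u$. Since $\mu$ is injective, each $x_v$ is chosen only once.

We now apply the implicit function theorem. The variables belonging to $u\in R\setminus F$ are the $n_u+1$ coefficients of $f_u$, together with $x_u$ if $\mu(u)=u$. All other $x_v$ stay fixed. By property 3 of Lemma 7, the left-hand side of (10) has degree at most $n_u+c(v,u)$ for all values of the variables and of $\varepsilon$. So (10) amounts to as many scalar equations as there are variables belonging to $u$.

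At $\varepsilon=0$, the equation for $u$ involves only variables belonging to $u$ and $\pi(u)$. The Jacobian is therefore block triangular. If $\mu(u)\neq u$, the diagonal block for $u$ is $-I$. If $\mu(u)=u$, it is the map

$$(\varphi,\xi)\mapsto(s-x_u)\varphi-\xi f_u,\qquad \deg\varphi\le n_u,\quad \xi\in\mathbb R.$$

Since $x_u$ is a simple root of $f_{\pi(u)}$, we have $f_u(x_u)\ne0$. Evaluation at $s=x_u$ shows that this map is injective. Hence the Jacobian is invertible, and the equations (10) have a real solution for some $\varepsilon>0$.

Finally, divide (10) by the coefficient of $\theta_{v,v}$, which is $1$ or $\varepsilon$. This gives (7), with $X_{vv}=x_v$ and with $X_{wv}>0$ for all $w\in N(v)$. ∎

It remains to choose the target columns. We use a general-position argument of the kind that gives minimum-degree bounds for minimum rank problems [1].

**Proof of Theorem 6.** Suppose that (6) fails. Then $\rho=\delta-m\ge1$ and $k<\binom{\rho+1}{2}$, so Lemmas 7 and 8 apply. Use the numbers from Lemma 8 as the non-target columns of a matrix $X^0$, with zeros elsewhere in these columns. Let the non-target columns of $K$ be zero.

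Fix a target $t$. We have $|N[t]\cap V_T|\ge\delta+1$ and $|V_T\setminus F|\le\delta-r$. Hence there is a set $J\subseteq N[t]\cap F$ with $|J|=r+1$. By property 3 of Lemma 8, the polynomials $f_w$, $w\in J$, span all polynomials of degree less than $r$. They also satisfy a linear relation in which every coefficient is nonzero.

Let $z_t$ be the coefficient of $s^{r-1}$ in $f_t$. Then $sf_t-z_ts^r$ has degree less than $r$. We can therefore choose column $t$ of $X^0$, supported on $N[t]$, so that

$$sf_t-z_ts^r=\sum_{w\in N[t]}X^0_{wt}f_w.\tag{11}$$

Next, put $K_{wt}=1$ for $w\in N[t]\setminus J$ and $K_{wt}=0$ for $w\notin N[t]$. Choose the entries indexed by $J$ so that

$$\sum_{w\in N[t]}K_{wt}f_w=0.\tag{12}$$

By adding a suitable multiple of the relation on $J$, we make all these entries nonzero.

Do this for every target. By Lemma 5, some $X=X^0+K\operatorname{diag}(\tau)$ belongs to $\mathcal Q_d(G)$. Put $z_v=0$ for $v\notin V_T$. By (7), (11) and (12), the strictly proper functions $g_v=f_v/s^r$ satisfy (3) for this $X$, and they vanish on $V_L$. Moreover, $F$ is nonempty and $z_t\ne0$ for $t\in F$. By Lemma 2, system (2) is not output controllable, a contradiction. ∎

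The matrix in this proof may have negative arc weights. When the target subgraph is complete, the bound also holds for consensus dynamics.

**Proposition 9.** *Suppose that $V_T$ induces a complete graph, $1\le m<p$ and $k<\binom{p-m}{2}$. Then there is a weighted Laplacian $L$ of $G$ such that (2) with $X=-L$ is not output controllable.*

**Proof.** Temporarily add a non-target leader with arcs to all targets and no other arcs. Apply Lemmas 7 and 8 to this network, with $\rho=p-m-1$. Then $|V_T\setminus F|\le(m+1)+\rho-r=p-r$, so the $f_t$, $t\in F$, span all polynomials of degree less than $r$. Equation (7) at the new leader gives a relation $\sum_{t\in V_T}\alpha_tf_t=0$ with all $\alpha_t>0$. Now remove this leader, which affects no other equation.

For each target $t$, solve (11) with weight one on all non-target out-neighbours. Since $V_T\subseteq N[t]$, adding a large multiple of the relation makes all weights positive. As before, Lemma 2 shows that output controllability fails for the resulting matrix $X$, which is positive on all arcs.

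Let $S$ be the set of non-leaders reachable from $V_L$. For large $\gamma$, define $\beta\in\mathbb R^n$ by $\beta_v=1$ for $v\notin S$ and $(X\beta)_v=\gamma\beta_v$ for $v\in S$. Choose $\sigma$ so that $X+\sigma I$ is nonnegative. The expansion

$$(\gamma I-X_{SS})^{-1}=\sum_{j\ge0}\frac{(X_{SS}+\sigma I)^j}{(\gamma+\sigma)^{j+1}}$$

shows that $\beta$ is positive, because every node of $S$ is reached from a leader through nodes of $S$.

Change the diagonal entries of $X$ outside $S$ so that $X\beta=\gamma\beta$. This preserves the reachable subspace: at a leader the change is a state feedback, and at an unreachable node all reachable states vanish. With $Y=\operatorname{diag}(\beta)$, the matrix $L=Y^{-1}(\gamma I-X)Y$ is a weighted Laplacian. Scalar shifts and diagonal similarities do not affect output controllability of (2). ∎

### D. Minimum number of leaders

Combining the construction with the lower bound solves Problem 1.

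**Theorem 10.** *Let $1\le m\le\delta<p$ and $k\ge0$ be integers. The following statements are equivalent.*

1. *Some network with parameters $m,p,k,\delta$ is targeted controllable with respect to $\mathcal Q(G)$.*
2. *Some network with these parameters is targeted controllable with respect to $\mathcal Q_d(G)$.*
3. *$k\ge\binom{\delta-m+1}{2}$.*

*In particular, for given $k$ and $1\le\delta<p$, the least possible number of leaders is (1).*

**Proof.** Statement 1 implies statement 2, which implies statement 3 by Theorem 6.

Assume statement 3. Apply the construction of Section IV-A to the complete graph $G'$ on $\delta+1$ nodes, with $|Z|=\delta$. Then $h=0$, and by (4) there are $\binom{\delta-m+1}{2}$ auxiliary nodes. Insert $p-\delta-1$ further targets into the attached path directly after $t_0$, and give each of them arcs to all nodes of $G'$. Every target now has at least $\delta$ target out-neighbours, and $\ell$ has exactly $\delta$.

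The proof of (5) is unchanged, because $V'$ still forces the whole path and Lemma 4 holds for any $z$. The backward calculation is also unchanged, because the inserted targets precede the blocks. It gives $g_{t_j}=0$ for all $j\ge1$. Thus $W=\{0\}$, and $g=0$ by (5). The network is therefore targeted controllable with respect to $\mathcal Q(G)$. Adding isolated nodes brings the number of auxiliary nodes to $k$ without affecting the targets.

Formula (1) follows by solving statement 3 for $m$, since at least one leader is always needed. ∎

We turn to Problem 2. The next definition is the pseudo-monotonicity test of [10], applied to the targets, with the leaders enlarged to their derived set as in [11].

**Definition 2.** A *distance certificate* consists of an ordering $t_1,\dots,t_p$ of the targets and nodes $b_1,\dots,b_p\in D(V_L)$ such that each $d(b_i,t_i)$ is finite and $d(b_i,t_i)<d(b_i,t_j)$ whenever $i<j$.

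The sufficient condition of Theorem 1 yields such a certificate. List first the targets in $D(V_L)$, with $b_i=t_i$. Then list $V_1,V_2,\dots$, each in the order in which it is forced in its bipartite graph, and let $b_i$ be the node that forces $t_i$.

**Proposition 11.** *If $(G;V_L;V_T)$ has a distance certificate, then $m\ge\delta$.*

**Proof.** Fix a sequence of forces that produces $D(V_L)$ from $V_L$. Call a node *active* if it is black and has not yet forced. At every stage there are exactly $m$ active nodes.

Suppose that some target performs a force, and let $t$ be the first to do so. Just before this force, $t$ and at least $\delta-1$ of its target out-neighbours are active. Hence $m\ge\delta$.

Otherwise, let $S$ be the final set of active nodes. A node of $D(V_L)\setminus S$ is not a target and has no out-neighbour outside $D(V_L)$. So the last node $b_i'$ of $D(V_L)$ on a shortest path from $b_i$ to $t_i$ belongs to $S$. For $j>i$,

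$$d(b_i,b_i')+d(b_i',t_i)=d(b_i,t_i)<d(b_i,t_j)\le d(b_i,b_i')+d(b_i',t_j).$$

We may therefore replace each $b_i$ by $b_i'\in S$.

If $p\le m$, then $\delta<m$. If $p>m$, then $b_i=b_j$ for some $i<j\le m+1$. For every $l>j$ we obtain $d(b_i,t_l)\ge d(b_i,t_i)+2$, so $t_l\notin N(t_i)$. Hence $\delta\le j-1\le m$. ∎

For instance, let $q\ge3$ and apply Theorem 3 to the complete graph on $q$ nodes, with $m=1$. The resulting network has $n=q+\binom{q-1}{2}$ nodes, and one leader controls its targets. Every leader set with a distance certificate has at least $q-1\sim\sqrt{2n}$ elements. This applies in particular to the output of the leader selection algorithm of [9].

## V. Conclusions

We have determined how far auxiliary nodes can relax the minimum-degree obstacle to strong target control of directed networks. For $1\le m\le\delta<p$, the least number of auxiliary nodes that permits control by $m$ leaders is $\binom{\delta-m+1}{2}$. This holds for both $\mathcal Q(G)$ and $\mathcal Q_d(G)$, and also for weighted Laplacians when the targets induce a complete graph. A single path with suitably spaced arcs to the targets attains the bound. The distance-based tests of [9]–[11] detect none of this saving, while the necessary condition of [9] allows a saving of $k$ leaders where only about $\sqrt{2k}$ is possible.

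Theorem 10 characterizes the feasible parameters and does not decide targeted controllability of an individual network. Moreover, the extremal networks use one-way arcs, and the matrices in the lower bound need not be symmetric. The corresponding trade-off for undirected networks with symmetric weights is not settled here.
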